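# Optimal Metric Differential Privacy in High Dimensions: An Approximation Scheme for the Euclidean Norm and a Tight Factor 2 for the Maximum Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

A mechanism with *metric differential privacy (mDP)* is usually optimized on finitely many anchor records, but it must be private on a whole continuous domain. Grid-based interpolation needs exponentially many anchors in the dimension. The known general alternative runs in polynomial time and doubles the privacy budget. We determine whether this doubling is necessary for the two norms $\ell_2$ and $\ell_\infty$.

For the Euclidean norm, we give a polynomial-time approximation scheme in *arbitrary dimension*. For each fixed $\eta>0$, it constructs a mechanism with pure $(1+\eta)\epsilon$-mDP on all of $\mathbb R^N$. Its expected loss on the anchors is at most that of the best $\epsilon$-mDP mechanism, up to an exponentially small term. The scheme also interpolates prescribed anchor distributions exactly, within a factor $1+\eta$ of the least possible budget. For the maximum norm, both tasks are NP-hard for every constant factor below 2, so the known factor is optimal.

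## 1 Introduction

Metric differential privacy [2] limits how well two records can be distinguished in terms of their distance. It is used for locations in the plane [3] and for embeddings with hundreds of coordinates [4]. Fixed noise distributions provide mDP in any dimension, but they ignore the prior and the task. Linear programming (LP) finds the best mechanism on a finite set of records [5, 6], but gives no guarantee elsewhere.

Qiu [1] connects the two settings by optimizing at the corners of a grid and interpolating log-probabilities inside each cell. Liu and Qiu [7] extend this approach to hierarchies of grids. The method of [1] has three costs in $\mathbb R^N$. Each cell has $2^N$ corners, the budget is divided among the coordinates, and normalization doubles the budget. Scaling to high dimensions is left open there.

A theorem of Borgs, Chayes, Smith and Zadik [8] removes the first two costs: every $\epsilon$-mDP mechanism on the anchors has a $2\epsilon$-mDP extension. Combined with the LP, it gives a polynomial-time method in every norm. To our knowledge, no factor below 2 was known when the dimension is part of the input. This leads to our question: *how close to the best mechanism on the continuous domain can an efficient algorithm come?*

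**Our contributions.** The answer depends on the norm.

- **Euclidean norm.** The factor $1+\eta$ is achievable in polynomial time for every fixed $\eta>0$, in every dimension (**Theorem 1**). This covers optimal interpolation (**Corollary 1**), optimal design for an arbitrary loss (**Corollary 2**), and release with least mean squared error over an unrestricted output space (**Corollary 3**). Randomness in the construction can cause a suboptimal answer, but never a privacy violation.
- **Maximum norm.** Every constant factor below 2 is NP-hard (**Theorem 2**). Under the Exponential Time Hypothesis (ETH), it also cannot be achieved in time subexponential in $N$. Hence, for $\ell_\infty$, no method can avoid both the doubling and the exponential cost.
- **Dependence on accuracy.** Under randomized ETH, the exponent in the Euclidean running time must grow with $1/\eta$. Ours is $O(\eta^{-2}\log(2/\eta))$, and it cannot be $o(1/\eta)$ (**Theorem 3**).

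Section 2 defines the problems, and Section 3 states the main theorem and outlines the algorithm. Sections 4 and 5 prove the upper and lower bounds. Section 6 treats embeddings, Section 7 covers related work, and Section 8 concludes. Appendix A contains the deferred proofs.

## 2 Preliminaries

### 2.1 $\ell_p$-norm mDP

Let $\mathcal X\subseteq\mathbb R^N$ be convex, let $d_p$ be the $\ell_p$ distance, and let the outputs be $\{1,\dots,K\}$. A mechanism $z$ reports $y$ on input $x$ with probability $z_y(x)$. An unmarked norm $\|\cdot\|$ is Euclidean, or the corresponding operator norm.

**Definition 1 (mDP).** A mechanism is *$(\epsilon,d_p)$-mDP* if $z_y(x)\le e^{\epsilon d_p(x,x')}z_y(x')$ for all $x,x'\in\mathcal X$ and all $y$. We call $\epsilon$ its *budget*.

The *slope* of a function $f$ at $x$ is $\limsup_{x'\to x}|f(x')-f(x)|/d_p(x,x')$. On a convex set, a function with slope at most $c$ everywhere is $c$-Lipschitz. Thus a positive mechanism has budget $\epsilon$ if each $z_y$ has slope at most $\epsilon z_y$.

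**Threat model.** The adversary knows the mechanism, including all random choices made in constructing it, and sees one output. The secret may be any point of $\mathcal X$.

### 2.2 Interpolation and Optimization

We are given distinct rational *anchors* $x_1,\dots,x_n\in\mathcal X$, with $n\ge2$. The *anchor matrix* of $z$ is $P_{iy}=z_y(x_i)$.

**Definition 2 (Optimal Interpolation).** For a stochastic matrix $P$ with positive entries, $\epsilon^*(P)$ is the infimum of the budgets of mechanisms on $\mathcal X$ with anchor matrix $P$.

**Definition 3 (Optimal Design).** Given a prior $\pi$ on the anchors and losses $\mathcal L(x_i,y)\in[0,1]$, let $\mathcal L(P)=\sum_{i,y}\pi_i\mathcal L(x_i,y)P_{iy}$. Then $\mathrm{OPT}(\epsilon)$ is the infimum of $\mathcal L(P)$ over all $(\epsilon,d_p)$-mDP mechanisms on $\mathcal X$.

### 2.3 Limitations of Anchor-Only Constraints

Let $\epsilon_0(P)$ be the least budget of $P$ on the anchors alone. The extension of [8] is
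$$z_y(x)\propto\min_i P_{iy}\,e^{\epsilon_0(P)\,d_p(x,x_i)},$$
and it shows that
$$\epsilon_0(P)\le\epsilon^*(P)\le2\epsilon_0(P).\tag{1}$$
Applied to an optimal solution of the anchor LP, it gives budget $2\epsilon$ and loss at most $\mathrm{OPT}(\epsilon)$, up to rounding.

The anchor constraints do not determine $\epsilon^*$, even on a line. Take two anchors at distance 1 with rows $(1-q,q)$ and $(q,1-q)$. Some output has probability at least $1/2$ at the midpoint, so $\epsilon^*\ge2\ln\frac1{2q}$. Since $\epsilon_0=\ln\frac{1-q}q$, the ratio tends to 2 as $q\to0$. A better algorithm must therefore account for points between the anchors.

## 3 Framework

Both problems ask for a private mechanism whose anchor matrix satisfies linear constraints, so we solve that general problem.

**Theorem 1 (Approximation Scheme for $\ell_2$).** *There is a randomized algorithm with the following input: anchors in $\mathbb Q^N$, rationals $\epsilon>0$ and $\eta\in(0,1)$, and a polytope $\mathcal Q$ of stochastic $n\times K$ matrices with positive entries, given by rational inequalities. If the input has $L$ bits, the algorithm runs in time*
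$$n^{O(\eta^{-2}\log(2/\eta))}\,K^{O(\log(2/\eta))}\,L^{O(1)}.$$

*(a) It returns either FAIL or a $((1+\eta)\epsilon,d_2)$-mDP mechanism on $\mathbb R^N$ whose anchor matrix lies in $\mathcal Q$.*

*(b) If some $(\epsilon,d_2)$-mDP mechanism on the convex hull of the anchors has its anchor matrix in $\mathcal Q$, then FAIL has probability at most $1/2$.*

*(c) At a rational input $x$, the log-probabilities of the returned mechanism can be computed to $s$ bits within the same bound, times a polynomial in $s$ and the length of $x$.*

The algorithm has three steps.

① **Dimension reduction.** We pass to dimension $d=O(\eta^{-2}\log n+\log K)$, using Lipschitz maps in both directions.

② **Kernel optimization.** We sample auxiliary points and give each one a distribution and a set of gradients. A convex program forces these to be consistent.

③ **Interpolation and repair.** We average the auxiliary distributions with a Gaussian kernel whose width is proportional to the distance from the anchors. We then remove the small additive errors.

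**Intuition behind the design.** Step ① alone is not enough. The usual argument for passing from a net to the whole space [13, 14] needs a mesh finer than the smoothing radius by a factor polynomial in $d$. Such a net has $d^{\Omega(d)}$ points, which is superpolynomial in $n$.

Step ② needs only $\eta^{-O(d)}$ points per anchor and scale. It makes the gradients separate variables, so that privacy becomes a constraint at each sample point. Consistency between values and gradients is an integration-by-parts identity, which a random sample satisfies approximately in $L^2$. The heat equation upgrades this $L^2$ estimate to one that holds at every point.

Finally, the interpolated probabilities sum to one by construction. The repair changes only outputs of small total probability, so renormalizing costs a factor $1+O(\eta)$.

## 4 Interpolation in Euclidean Space

We assume that $1/\eta\ge100$ is an integer and prove Theorem 1 with $1+9\eta$ in place of $1+\eta$. Rescaling $\eta$ gives the stated form. Put
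$$d=\lceil C_0(\eta^{-2}\ln n+\ln K)\rceil,\qquad\delta=2^{-d},\qquad\kappa=1+3\eta,$$
where $C_0$ is a large absolute constant. In particular,
$$13\delta\le\eta^22^{-1/\eta}/(2K).\tag{2}$$
All implied constants in this section are absolute.

### 4.1 Step ① – Dimension Reduction

We need a computable version of Kirszbraun's theorem. Constructive versions are due to Bauschke and Wang [12] and to Azagra, Le Gruyer and Mudarra [11]. We include a proof for finite sets.

**Lemma 1 (Explicit Kirszbraun Map).** *Suppose $\|v_i-v_j\|\le\|u_i-u_j\|$ for all $i,j\le n$. There is a 1-Lipschitz map $\Phi$ from the whole space into $\mathrm{conv}\{v_i\}$ with $\Phi(u_i)=v_i$. Each value of $\Phi$ is found by one convex quadratic program.*

*Proof.* For a probability vector $\lambda$, write $u_\lambda=\sum\lambda_iu_i$ and $v_\lambda=\sum\lambda_iv_i$. Define
$$\Psi_x(\lambda)=\|x-u_\lambda\|^2+\tfrac14\sum_{i,j}\lambda_i\lambda_j\big(\|u_i-u_j\|^2-\|v_i-v_j\|^2\big)\ge0.$$
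Expanding gives
$$\Psi_x(\lambda)=\tfrac12\|u_\lambda\|^2+\tfrac12\|v_\lambda\|^2-2\langle x,u_\lambda\rangle+\|x\|^2+\ell(\lambda),$$
where $\ell$ is linear and independent of $x$. So $\Psi_x$ is convex. Let $\lambda,\lambda'$ minimize $\Psi_x,\Psi_{x'}$. Adding the two first-order optimality conditions gives
$$\|v_\lambda-v_{\lambda'}\|^2\le2\langle x-x',u_\lambda-u_{\lambda'}\rangle-\|u_\lambda-u_{\lambda'}\|^2\le\|x-x'\|^2.$$
Thus $\Phi(x)=v_\lambda$ is well defined and 1-Lipschitz. At $x=u_i$, the $i$th unit vector attains the value 0, so $\Phi(u_i)=v_i$. ∎

By the Johnson–Lindenstrauss lemma [9, 10], a rationally scaled random sign matrix gives, with probability at least $0.9$, points $v_i\in\mathbb Q^d$ with
$$\frac{\epsilon}{1-\eta}\|x_i-x_j\|\le\|v_i-v_j\|\le\frac{\epsilon}{(1-\eta)^2}\|x_i-x_j\|.\tag{3}$$
The algorithm checks (3) and fails if it does not hold. Let $\Omega=\mathrm{conv}\{v_i\}$. Composing mechanisms with the maps of Lemma 1 gives two implications, each preserving the anchor matrix.

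- Budget $\epsilon$ on $\mathrm{conv}\{x_i\}$ gives budget $1-\eta$ on $\mathbb R^d$.
- Budget $c$ on $\Omega$ gives budget $c\epsilon/(1-\eta)^2$ on $\mathbb R^N$.

From now on we work in $\mathbb R^d$ with anchors $v_i$.

### 4.2 Step ② – Kernel Optimization

Let $\gamma_t$ be the density of $\mathcal N(0,t^2I/d)$. It satisfies the heat equation $\partial_t\gamma_t=\frac td\Delta\gamma_t$. Direct calculation gives
$$\gamma_u(h)=2^d\,e^{-3d\|h\|^2/(8u^2)}\,\gamma_{2u}(h),\tag{4}$$
and, for $0<u<R$,
$$\gamma_u(x-w)\le(R/u)^d\exp\Big(\frac{d\|x-v\|^2}{2(R^2-u^2)}\Big)\gamma_R(w-v).\tag{5}$$

Choose a rational $\rho$ between one quarter and one half of $\min\{1,\min_{i\ne j}\|v_i-v_j\|\}$, and set $r_0=\delta\rho$. The *scales* are $r_0,2r_0,4r_0,\dots$, ending with the first that is at least the diameter of $\Omega$. A *patch* is a pair $(i,R)$ of an anchor and a scale. The number $J$ of patches is polynomial in $L$ and $d$. For a function $f(x,t)$, define
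$$\|f\|_{iR}^2=\int\|f(x,\eta R/4)\|^2\,\gamma_R(x-v_i)\,dx.$$
The operators $\nabla$, $\operatorname{div}$ and $\Delta$ always act on $x$.

**Lemma 2 (From Mean Square to Pointwise).** *There is an integer $\Lambda=\eta^{-O(d)}$ with the following property. Let $f(x,t)$ be a constant plus a finite linear combination, with scalar or vector coefficients, of functions $\gamma_t(x-w)$ and their first derivatives in $x$. If $\|x-v_i\|\le R$ and $\eta R/2\le t\le2\eta R$, then*
$$R^k\|\nabla^kf(x,t)\|\le\Lambda\|f\|_{iR}\qquad(k=0,1,2).$$

*Proof sketch.* The function $f(\cdot,t)$ is a Gaussian convolution of $f(\cdot,\eta R/4)$. By (4) and (5), the kernel and its derivatives are dominated by a multiple of $\gamma_R(\cdot-v_i)$. The full proof is in Appendix A.1. ∎

Given points $w_1,\dots,w_M$, weights $m_j>0$ and coefficients $c_j$, write
$$H[c](x,t)=\sum_jm_jc_j\,\gamma_t(x-w_j),\qquad W=H[1].$$

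**Definition 4 (Kernel Program).** The variables are a matrix $P$, probability vectors $a_j=(a_{jy})_y$, and vectors $b_{jy}\in\mathbb R^d$. Put $\tau=\delta/\Lambda$ and
$$D_{iy}=\nabla H[(a_{jy}-P_{iy})_j]-H[(b_{jy})_j].$$
The constraints, for all indices and patches, are:

- **(C1)** $P\in\mathcal Q$ and $P_{iy}\le e^{\|v_i-v_{i'}\|}P_{i'y}$.
- **(C2)** $|a_{jy}-P_{iy}|\le\|w_j-v_i\|+r_0$ and $a_{jy}\le e^{\|w_j-v_i\|+r_0}P_{iy}$.
- **(C3)** $\|b_{jy}\|\le a_{jy}+\delta$.
- **(C4)** $\|W-1\|_{iR}\le\tau$ and $\|D_{iy}\|_{iR}\le\tau$.

These constraints are convex. The first part of (C4) involves no variables and only tests the sample. Subtracting $P_{iy}$ inside $D_{iy}$ makes the sampling error uniform over all scales.

The algorithm draws the $w_j$ independently from the density
$$\nu=\frac1J\sum_{(i,R)}\gamma_{2R}(\cdot-v_i),$$
and sets $m_j=1/(M\nu(w_j))$.

**Proposition 1 (Completeness).** *Let $z^*$ have budget $1-\eta$ on $\mathbb R^d$ and anchor matrix $P\in\mathcal Q$. For a suitable $M=\eta^{-O(d)}J^3K$, the following holds with probability at least $0.9$. The choice $a_{jy}=z^*_y(w_j)$, $b_{jy}=\nabla z^*_y(w_j)$ satisfies (C1)–(C3), and satisfies (C4) with $\tau/4$ in place of $\tau$.*

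*Proof sketch.* Each $D_{iy}$ is an average of $M$ independent random functions. Their mean is zero by integration by parts, and their second moment is $J^2\eta^{-O(d)}$. This is Maurey's sampling argument [15]. The full proof is in Appendix A.2. ∎

### 4.3 Step ③ – Interpolation and Repair

Fix a feasible point of the kernel program. Define
$$\psi_j(x,t)=\frac{m_j\gamma_t(x-w_j)}{W(x,t)},\qquad G_y(x,t)=\sum_j\psi_j(x,t)\,a_{jy}.$$
As in Whitney's extension [16], we tie the bandwidth to the distance from the anchors:
$$t(x)=\eta\max\{r_0,\min_i\|x-v_i\|\},\qquad g^0_y(x)=G_y(x,t(x)).$$
A small correction makes the interpolation exact:
$$g_y(x)=g_y^0(x)+\sum_i\big(P_{iy}-g^0_y(v_i)\big)\big(1-\|x-v_i\|/\rho\big)_+.\tag{6}$$

**Definition 5 (Relaxed Interpolant).** Continuous functions $g_y$ on $\Omega$ form a *relaxed interpolant of $P$ with error $\sigma$* if:

- **(R1)** $\sum_yg_y=1$ and $g_y(v_i)=P_{iy}$.
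- **(R2)** $g_y\ge-\sigma$, and $g_y$ has slope at most $\kappa(g_y+\sigma)$.
- **(R3)** $g_y(x)\le P_{iy}e^{\kappa\|x-v_i\|}+\sigma$ for all $i$ and $x$.

**Proposition 2 (Soundness).** *For arbitrary points $w_j$ and weights $m_j>0$, every feasible point of the kernel program gives, through (6), a relaxed interpolant of $P$ with error $13\delta$.*

*Proof.* Fix $x\in\Omega$ and put $t=t(x)$. Let $v_i$ be a nearest anchor, and let $R$ be the least scale with $R\ge t/\eta$. Then $\|x-v_i\|\le R$ and $\eta R/2<t\le\eta R$.

Lemma 2 applies at both $(x,t)$ and $(x,2t)$, so $|W-1|\le\delta\le0.1$ at both. Using also the heat equation, at $(x,t)$ we have
$$\|\nabla W\|\le\delta/R,\quad|\partial_tW|\le\delta/R,\quad\|D_{iy}\|\le\delta,\quad\tfrac td|\operatorname{div}D_{iy}|\le\delta.\tag{7}$$

*Locality of the weights.* Let $u_j=\|w_j-x\|/t$. By (4), and because $ue^{-3du^2/8}$ decreases for $u\ge3$,
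$$\sum_{j:\,u_j>3}\psi_ju_j\le2^d\cdot3e^{-27d/8}\cdot\frac{W(x,2t)}{W(x,t)}\le\delta.\tag{8}$$
The first part of (C2) then gives
$$|G_y-P_{iy}|\le\sum_j\psi_j(tu_j+R+r_0)\le3R.\tag{9}$$

*Derivative in $x$.* Abbreviate $B=H[(b_{jy})_j]$. The identity $H[(a_{jy}-P_{iy})_j]=W(G_y-P_{iy})$ gives
$$W\nabla G_y=B+D_{iy}-(G_y-P_{iy})\nabla W.$$
By (C3), $\|B\|\le W(G_y+\delta)$. With (7) and (9), we obtain
$$\|\nabla G_y\|\le G_y+6\delta.$$

*Derivative in $t$.* Differentiating the same identity in $t$ and using the heat equation gives
$$W\partial_tG_y=\tfrac td\operatorname{div}(B+D_{iy})-(G_y-P_{iy})\partial_tW.$$
Moreover,
$$\tfrac td\operatorname{div}B=W\sum_j\psi_j\langle b_{jy},(w_j-x)/t\rangle.$$
By (C3) and (8), the last sum has absolute value at most $3(G_y+\delta)+(1+\delta)\delta$. With (7) and (9), we obtain
$$|\partial_tG_y|\le3G_y+9\delta.$$
Since $t(\cdot)$ is $\eta$-Lipschitz, $g_y^0$ has slope at most $\kappa g^0_y+7\delta$.

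*Upper envelope.* Let $v_k$ be any anchor and put $A=P_{ky}e^{\kappa\|x-v_k\|}$. We have $t\le\eta(r_0+\|x-v_k\|)$. The second part of (C2) and (8) therefore give
$$g_y^0(x)\le\delta+P_{ky}\,e^{\|x-v_k\|+3t+r_0}\le\delta+e^{\delta}A.$$
If $A\le1$, this is at most $A+3\delta$. If $A>1$, the bound $g^0_y(x)\le A+3\delta$ is trivial.

*Correction.* At $x=v_i$ we have $R=r_0$, so (9) gives $|g^0_y(v_i)-P_{iy}|\le3\delta\rho$. The open balls of radius $\rho$ around the anchors are disjoint. Hence the sum in (6) has absolute value and slope at most $3\delta$. It also sums to zero over $y$. This proves (R1)–(R3) with $\sigma=13\delta$. ∎

The additive error $\sigma$ matters for outputs of very small probability. The next result removes it without changing the anchor matrix.

**Proposition 3 (Repair Without Doubling).** *Let $P$ satisfy (C1), and let $g$ be a relaxed interpolant of $P$ with error $0<\sigma\le\eta^22^{-1/\eta}/(2K)$. Put $\kappa_1=(1+\eta)\kappa$ and*
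$$F_y(x)=\min\Big\{\max\{g_y(x),\sigma/\eta\},\ \min_iP_{iy}e^{\kappa_1\|x-v_i\|}\Big\}.$$
*Then $z_y=F_y/\sum_{y'}F_{y'}$ has anchor matrix $P$ and budget $\kappa_1\frac{1+\eta}{1-\eta}$ on $\Omega$.*

*Proof.* Write $\theta=\sigma/\eta$, $\beta=\eta/K$ and $h_y=\max\{g_y,\theta\}$. The hypothesis says that $\beta/(2\theta)\ge2^{1/\eta}$. By (R2), $\ln h_y$ is $\kappa_1$-Lipschitz, and therefore so is $\ln F_y$. By (R1) and (C1), $F_y(v_i)=P_{iy}$.

We claim that $F_y(x)=g_y(x)$ whenever $g_y(x)\ge\beta$. It suffices to show $g_y(x)\le P_{iy}e^{\kappa_1r}$ for each $i$, where $r=\|x-v_i\|$.

- If $P_{iy}\ge\theta$, then $h_y(v_i)=P_{iy}$, and the Lipschitz bound on $\ln h_y$ gives the inequality.
- If $P_{iy}<\theta$, put $A=P_{iy}e^{\kappa r}$. By (R3), $A\ge\beta-\sigma\ge\beta/2$. Thus $e^{\kappa r}\ge\beta/(2\theta)\ge2^{1/\eta}$, and
$$P_{iy}e^{\kappa_1r}=A\,e^{\eta\kappa r}\ge2A\ge A+\sigma\ge g_y(x).$$

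So $F_y-g_y$ vanishes on the relatively open set $\{g_y>\beta\}$. At every other point, $0<F_y\le\beta$, and both $F_y$ and $g_y$ have slope at most $\kappa_1\beta$. Consequently the normalizer
$$Z=\sum_yF_y=1+\sum_y(F_y-g_y)$$
is at least $1-\eta$ and has slope at most $2\kappa_1\eta$. The function $\ln z_y$ therefore has slope at most $\kappa_1+2\kappa_1\eta/(1-\eta)$, as claimed. Finally, $Z(v_i)=1$, so the anchor matrix is $P$. ∎

### 4.4 The Approximation Scheme

*Proof of Theorem 1.* Perform Step ①, draw the sample, and solve the kernel program. Return FAIL if no feasible point is found. Otherwise apply Propositions 2 and 3, which is permitted by (2), and pull the mechanism back to $\mathbb R^N$. Its anchor matrix lies in $\mathcal Q$, and its budget is at most
$$\frac{(1+3\eta)(1+\eta)^2}{(1-\eta)^3}\,\epsilon\le(1+9\eta)\epsilon.$$
This holds for every outcome of the sampling, which proves (a). Step ① and Proposition 1 give (b). The program has size $\eta^{-O(d)}L^{O(1)}$, which is the stated bound. Appendix A.3 shows that finite precision suffices and proves (c). ∎

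Repetition makes the failure probability exponentially small. In the corollaries, "polynomial time" refers to a fixed $\eta$, the norm is Euclidean, and $\mathcal X$ is any convex set containing the anchors.

**Corollary 1 (Optimal Interpolation).** *Given a positive stochastic matrix $P$, one can compute in polynomial time a mechanism with anchor matrix exactly $P$, together with a valid budget for it. With high probability, this budget is at most $(1+\eta)\epsilon^*(P)$.*

*Proof.* The case $\epsilon_0(P)=0$ is trivial. Otherwise, apply Theorem 1 with $\mathcal Q=\{P\}$ and accuracy $\eta/3$, along a geometric grid of budgets with ratio $1+\eta/3$ covering $[\epsilon_0,3\epsilon_0]$. Keep the best success, using the extension of [8] if there is none. The bound follows from (1). ∎

**Corollary 2 (Optimal Design).** *In time polynomial in the input length and $s$, one can compute a $((1+\eta)\epsilon,d_2)$-mDP mechanism on $\mathbb R^N$. With high probability, its loss is at most $\mathrm{OPT}(\epsilon)+2^{-s}$.*

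*Proof.* Let $\mathcal Q_v$ consist of the stochastic matrices with all entries at least $2^{-s-2}/K$ and with $\mathcal L(P)\le v$. Mixing a mechanism with the uniform distribution does not increase its budget. Hence Theorem 1(b) applies to $\mathcal Q_v$ for every $v\ge\mathrm{OPT}(\epsilon)+2^{-s-1}$. Binary search on $v$ finishes the proof. ∎

**Remark (Continuous priors).** Suppose a prior is supported within distance $\eta/\epsilon$ of the anchors. Assign each point to its nearest anchor and average the loss over each cell. For mechanisms of budget at most $2\epsilon$, this changes the expected loss by a factor of at most $e^{2\eta}$. Given these averages, Corollary 2 therefore achieves loss $(1+O(\eta))\mathrm{OPT}(\epsilon)+O(2^{-s})$ for the continuous prior.

## 5 Hardness of Interpolation

In this section $\mathcal X=\mathbb R^N$, and distances and slopes refer to $d_p$. Both lower bounds come from one reduction.

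Suppose the anchors have pairwise distances at least $r$. Let $S_1,\dots,S_K$ be nonempty sets of anchors with no common member, and put
$$m(x)=\max_y\operatorname{dist}(x,S_y).$$
Let $1/\eta\ge10$ be an integer, and let $T$ be the least multiple of $1/\eta$ with $T\ge\eta^{-2}\log_2(4nK^2/\eta)$. Put $c=T\ln2/r$, and choose a rational $\epsilon\in[(1+2\eta)c,(1+3\eta)c]$.

Let $P_{iy}$ be proportional to $2^{-(1-\eta)T}$ if $x_i\in S_y$, and to 1 otherwise. Use the uniform prior and the loss $\mathcal L(x_i,y)=\mathbf 1[x_i\in S_y]$. Every row of $P$ has a term of weight 1, so
$$\mathcal L(P)\le B:=K\,2^{-(1-\eta)T}.$$

**Lemma 3 (Covering Reduction).**

*(a) If $m(x)\ge r$ for all $x$, then some mechanism of budget $\epsilon$ has anchor matrix $P$.*

*(b) If $m(x)\le r'$ for some $x$, then every mechanism of budget at most $(1-5\eta)\frac r{r'}\epsilon$ has loss at least $4B$. In particular, its anchor matrix is not $P$.*

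*Proof.* (a) Define
$$u_y(x)=\big(1-\operatorname{dist}(x,S_y)/r\big)_+,\qquad F_y=2^{-T\max\{\eta u_y,\ u_y-\eta\}},\qquad Z=\sum_yF_y.$$
At the anchors $u_y\in\{0,1\}$, so the mechanism $F_y/Z$ has anchor matrix $P$. Each $\ln F_y$ is $c$-Lipschitz. By hypothesis, some $u_y$ vanishes at each point, so $Z\ge1$.

Where $u_y<\eta$, the slope of $F_y$ is at most $\eta cF_y$. Where $u_y\ge\eta$, we have $F_y\le2^{-\eta^2T}\le\eta/K$, so its slope is at most $\eta c/K$. Thus $Z$ has slope at most $\eta cZ+\eta c\le2\eta cZ$. The budget is at most $(1+2\eta)c\le\epsilon$.

(b) Let $z$ have budget $\epsilon'\le(1-5\eta)\frac r{r'}\epsilon$. Then $\epsilon'r'\le(1-2\eta)T\ln2$. Some output $y$ has $z_y(x)\ge1/K$, and some anchor of $S_y$ lies within $r'$ of $x$. The loss is therefore at least
$$\frac{2^{-(1-2\eta)T}}{nK}=\frac{2^{\eta T}}{nK^2}\,B\ge4B.\qquad∎$$

**Theorem 2 (The Factor 2 Is Optimal for $\ell_\infty$).** *Fix $\zeta\in(0,1)$. The following tasks are NP-hard on $(\mathbb R^N,d_\infty)$, even with $2N$ anchors.*

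*(a) Distinguish $\epsilon^*(P)\le\epsilon$ from $\epsilon^*(P)>(2-\zeta)\epsilon$.*

*(b) Given $s$ in unary, compute the anchor matrix of a mechanism with budget $(2-\zeta)\epsilon$ and loss at most $\mathrm{OPT}(\epsilon)+2^{-s}$.*

*Under ETH, neither task can be solved in time $2^{o(N)}L^{O(1)}$.*

*Proof.* Take a 3-CNF formula with $N$ variables and $K$ clauses. Represent the two literals of variable $\ell$ by the anchors $\pm2e_\ell$, and let $S_y$ consist of the literals of clause $y$. If a literal lies in every clause, the formula is trivially satisfiable, so assume that none does. Take $r=2$ and $10\eta<\zeta$.

Suppose the formula is unsatisfiable. For any $x$, the signs of its coordinates, with ties broken arbitrarily, falsify some clause $y$. Each anchor in $S_y$ then differs from $x$ by at least 2 in its own coordinate. Thus $m\ge2$ everywhere, and Lemma 3(a) gives $\epsilon^*(P)\le\epsilon$ and $\mathrm{OPT}(\epsilon)\le B$.

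Suppose instead that $x\in\{\pm1\}^N$ satisfies the formula. Every true literal is within distance 1 of $x$, so $m(x)\le1$. By Lemma 3(b), every mechanism of budget at most $(2-10\eta)\epsilon$ has loss at least $4B$. In particular, $\epsilon^*(P)>(2-\zeta)\epsilon$.

This proves (a). For (b), take $s=T$. The returned loss is at most $2B$ in the first case and at least $4B$ in the second. The reduction runs in polynomial time and the dimension equals the number of variables, which gives the ETH statement. ∎

For fixed $\zeta$, all probabilities in these instances are at least inverse polynomial. The hardness is therefore not caused by numerical precision.

**Theorem 3 (Dependence on Accuracy).** *Fix $1<p<\infty$. Under randomized ETH, no algorithm approximates $\epsilon^*(P)$ on $(\mathbb R^N,d_p)$ within $1+\eta$ in time $f(\eta)\,L^{o(\eta^{-(p-1)})}$, for any computable $f$.*

*Proof.* We use the gap reduction of Karthik, Laekhanukit and Manurangsi [17, Theorem 1.4]. It shows that, under ETH, no algorithm running in time $f(k)n^{o(k)}$ distinguishes graphs with domination number at most $k$ from those with domination number above $2k$. The reduction also applies to randomized algorithms under randomized ETH.

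Given a graph, take the anchors $e_1,\dots,e_n$ and let the $S_y$ be the closed neighborhoods. We may assume that no single vertex is dominating. By symmetry and convexity, the smallest $\ell_p$ ball containing $k\ge2$ of these anchors has radius
$$r_k=\min_u\big((1-u)^p+(k-1)u^p\big)^{1/p}=\big(1+(k-1)^{-1/(p-1)}\big)^{-(p-1)/p}.$$
The anchors within distance $m(x)$ of $x$ form a dominating set. Hence $\min_xm(x)=r_{k^*}$, where $k^*$ is the domination number.

The radii $r_k$ increase, are less than 1, and satisfy $r_{2k}/r_k\ge1+\Omega_p(k^{-1/(p-1)})$. Choose $\eta=\Theta_p(k^{-1/(p-1)})$ so that $(1-5\eta)r_{2k}/r_k>(1+\eta)^2$. Apply Lemma 3 with $r=r_{2k}$ and $r'=r_k$. The instance has size polynomial in $n$ and $k$, and a $(1+\eta)$-approximation separates the two cases. Since $\eta^{-(p-1)}=\Theta_p(k)$, the theorem follows. ∎

## 6 Case Study: Private Release of Embeddings

Suppose a vocabulary of $n$ vectors has a known prior, and we must release a vector close to the secret one. Privacy is required on the whole embedding space. The output is now an arbitrary point of $\mathbb R^N$, and mDP is required for every measurable set of outputs.

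**Corollary 3 (Least Mean Squared Error).** *Let $\mathrm{MSE}(\epsilon)$ be the infimum of $\mathbb E\|X-Y\|^2$ over all $(\epsilon,d_2)$-mDP mechanisms from $\mathbb R^N$ to $\mathbb R^N$, where $X$ follows the prior and $Y$ is the output. In time $n^{O(\eta^{-2}\log(2/\eta))}(Ls)^{O(1)}$, one can compute a mechanism of budget $(1+\eta)\epsilon$. With high probability, its error is at most $(1+\eta)\mathrm{MSE}(\epsilon)+2^{-s}$.*

*Proof.* Let $k=\lceil1/\eta\rceil$. Post-process any mechanism by drawing $k$ independent anchors from the posterior given $Y$ and reporting their mean $\bar X$. This preserves the budget, and
$$\mathbb E\|X-\bar X\|^2=(1+1/k)\,\mathbb E\|X-\mathbb E[X\mid Y]\|^2\le(1+\eta)\,\mathbb E\|X-Y\|^2.$$
The new mechanism has at most $n^k$ outputs, which do not depend on the original mechanism. Apply Corollary 2 with these outputs, after scaling the loss into $[0,1]$. ∎

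## 7 Related Works

Optimal mDP on an explicitly listed domain is an LP [5]. Later work reduces its cost by restricting or decomposing the program [6, 18]. On continuous planar regions, ElSalamouny and Gambs [19] prove the optimality of Laplace noise among symmetric noise mechanisms. The closest work to ours is the grid interpolation of Qiu [1] and its hierarchical extension [7]. These give exact privacy and perform well in the plane, but do not provide a polynomial-time approximation guarantee in unrestricted dimension.

The general extension theorem is due to Borgs et al. [8], who ask when private extensions can be computed efficiently. Our results address the version of that question in which the anchors are listed and the budget must be nearly optimal. The inner minimum in Proposition 3 is the envelope used in their proof. Torkamani et al. [20] compute optimal extensions for binary outputs on explicitly given graphs.

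The combination of random projection with Kirszbraun's theorem goes back to Johnson and Lindenstrauss [9]. Smoothing a function defined on a net is the method of Bourgain [13], whose dependence on dimension is studied by Naor [14]. Hu, Nguyen and Rahimian [21] use distance-preserving representations for private matching. Ghazi et al. [22] use three-literal clauses in $\ell_\infty$ to prove hardness of private coresets, a different problem. To our knowledge, the kernel program, the repair step, and the resulting approximation thresholds are new.

## 8 Conclusion

For interpolation and design under mDP in unrestricted dimension, the polynomial-time threshold on the budget is 1 for $\ell_2$, using randomization, and 2 for $\ell_\infty$ unless $\mathrm P=\mathrm{NP}$. In Euclidean space, none of the three costs of grid interpolation is inherent.

The scheme is a complexity result. Its exponent is large, and we make no claim about practical running time. We also do not determine the threshold for $\ell_1$ or for the other finite $p\ne2$, where Step ① is unavailable. For $\ell_2$, the best exponent lies between $1/\eta$ and $\eta^{-2}\log(2/\eta)$.

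## References

[1] C. Qiu. Interpolation-based optimization for enforcing $\ell_p$-norm metric differential privacy in continuous and fine-grained domains. arXiv:2601.09946, 2026.

[2] K. Chatzikokolakis, M. Andrés, N. Bordenabe, C. Palamidessi. Broadening the scope of differential privacy using metrics. PETS, 2013.

[3] M. Andrés, N. Bordenabe, K. Chatzikokolakis, C. Palamidessi. Geo-indistinguishability: differential privacy for location-based systems. CCS, 2013.

[4] O. Feyisetan, B. Balle, T. Drake, T. Diethe. Privacy- and utility-preserving textual analysis via calibrated multivariate perturbations. WSDM, 2020.

[5] N. Bordenabe, K. Chatzikokolakis, C. Palamidessi. Optimal geo-indistinguishable mechanisms for location privacy. CCS, 2014.

[6] J. Imola, S. Kasiviswanathan, S. White, A. Aggarwal, N. Teissier. Balancing utility and scalability in metric differential privacy. UAI, 2022.

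[7] R. Liu, C. Qiu. A graph-based framework for extending metric differential privacy mechanisms. arXiv:2609.14125, 2026.

[8] C. Borgs, J. Chayes, A. Smith, I. Zadik. Private algorithms can always be extended. arXiv:1810.12518, 2018.

[9] W. Johnson, J. Lindenstrauss. Extensions of Lipschitz mappings into a Hilbert space. Contemp. Math. 26, 1984.

[10] D. Achlioptas. Database-friendly random projections. J. Comput. Syst. Sci. 66, 2003.

[11] D. Azagra, E. Le Gruyer, C. Mudarra. Kirszbraun's theorem via an explicit formula. arXiv:1810.10288, 2018.

[12] H. Bauschke, X. Wang. Firmly nonexpansive and Kirszbraun–Valentine extensions: a constructive approach via monotone operator theory. Contemp. Math., 2010.

[13] J. Bourgain. Remarks on the extension of Lipschitz maps defined on discrete sets and uniform homeomorphisms. Lecture Notes in Math. 1267, 1987.

[14] A. Naor. Impossibility of almost extension. arXiv:2009.11373, 2020.

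[15] G. Pisier. Remarques sur un résultat non publié de B. Maurey. Séminaire d'Analyse Fonctionnelle, 1980–81.

[16] H. Whitney. Analytic extensions of differentiable functions defined in closed sets. Trans. AMS 36, 1934.

[17] Karthik C. S., B. Laekhanukit, P. Manurangsi. On the parameterized complexity of approximating dominating set. J. ACM, 2019; arXiv:1711.11029.

[18] C. Qiu. Enhancing scalability of metric differential privacy via secret dataset partitioning and Benders decomposition. IJCAI, 2024.

[19] E. ElSalamouny, S. Gambs. Optimal noise functions for location privacy on continuous regions. arXiv:1805.09571, 2018.

[20] S. Torkamani, J. Ebrahimi, P. Sadeghi, R. D'Oliveira, M. Médard. Optimal binary differential privacy via graphs. arXiv:2310.20486, 2023.

[21] H. Hu, D. Nguyen, M. A. Rahimian. Matching under metric privacy. arXiv:2611.31208, 2026.

[22] B. Ghazi, C. Guzmán, P. Kamath, A. Knop, R. Kumar, P. Manurangsi. Computational hardness of private coreset. arXiv:2602.17488, 2026.

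[23] M. Grötschel, L. Lovász, A. Schrijver. *Geometric Algorithms and Combinatorial Optimization.* Springer, 1988.

[24] M. Kozlov, S. Tarasov, L. Khachiyan. The polynomial solvability of convex quadratic programming. USSR Comput. Math. Math. Phys. 20, 1980.

## A Omitted Proofs

We use two consequences of (4), valid for $k\le2$:
$$(1+\|h\|/u)^2\gamma_u(h)\le2^{O(d)}\gamma_{2u}(h),\qquad u^k\|\nabla^k\gamma_u(h)\|\le2^{O(d)}\gamma_{2u}(h).\tag{10}$$
The second follows from the first, since $u^k\|\nabla^k\gamma_u(h)\|\le d^2(1+\|h\|/u)^2\gamma_u(h)$.

### A.1 Proof of Lemma 2: From Mean Square to Pointwise

Put $t_0=\eta R/4$ and $u=\sqrt{t^2-t_0^2}$, so that $\eta R/3\le u\le2\eta R$. Gaussian variances add under convolution, hence $f(\cdot,t)=f(\cdot,t_0)*\gamma_u$.

Apply (10), and then (5) with $2u\le R/2$ in place of $u$. Since $\|x-v_i\|\le R$, for every $w$ we get
$$R^k\|\nabla^k\gamma_u(x-w)\|\le\eta^{-O(d)}\gamma_R(w-v_i).$$
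Differentiating under the integral gives
$$R^k\|\nabla^kf(x,t)\|\le\eta^{-O(d)}\int\|f(w,t_0)\|\,\gamma_R(w-v_i)\,dw\le\eta^{-O(d)}\|f\|_{iR},$$
where the last step is Cauchy–Schwarz. ∎

### A.2 Proof of Proposition 1: Completeness

Each $z^*_y$ is $(1-\eta)$-Lipschitz, and $\|\nabla z^*_y\|\le z^*_y\le1$ almost everywhere. Thus (C1)–(C3) hold almost surely.

Fix a patch $(i,R)$ and an output $y$, and put $t=\eta R/4$. Then $D_{iy}(x,t)=\frac1M\sum_jX(x,w_j)$, where
$$X(x,w)=\frac{(z_y^*(w)-P_{iy})\,\nabla\gamma_t(x-w)-\gamma_t(x-w)\,\nabla z^*_y(w)}{\nu(w)}.$$
Its mean for $w\sim\nu$ is $(z_y^*-P_{iy})*\nabla\gamma_t-(\nabla z^*_y)*\gamma_t=0$.

Let $\xi=\|x-v_i\|/R$. We have $|z^*_y(w)-P_{iy}|\le\|x-w\|+\xi R$, so the numerator of $X$ has norm at most
$$\Big[(\|x-w\|+\xi R)\frac{d\|x-w\|}{t^2}+1\Big]\gamma_t(x-w)\le\eta^{-O(d)}(1+\xi)\,\gamma_{2t}(x-w),$$
by (10). Now apply (5) with the radii $2t$ and $2R$, and use $\nu\ge\gamma_{2R}(\cdot-v_i)/J$. Uniformly in $w$,
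$$\|X(x,w)\|\le J\,\eta^{-O(d)}(1+\xi)\,e^{d\xi^2/6}.\tag{11}$$
Since $(1+\xi)^2\le24e^{d\xi^2/12}$,
$$\int(1+\xi)^2e^{d\xi^2/3}\,\gamma_R(x-v_i)\,dx\le24\cdot6^{d/2}.$$
Independence therefore gives $\mathbb E\|D_{iy}\|_{iR}^2\le J^2\eta^{-O(d)}/M$.

Likewise, $W(x,t)$ is an average of the variables $\gamma_t(x-w_j)/\nu(w_j)$, which have mean 1 and also satisfy (11). So $\mathbb E\|W-1\|_{iR}^2$ obeys the same bound. There are $J(K+1)$ norms in (C4), and $\tau^{-2}=\eta^{-O(d)}$. Markov's inequality and a union bound complete the proof. ∎

### A.3 Finite Precision

Here "polynomial" means polynomial in $M$ and $L$.

*The sample.* Proposition 2 allows arbitrary points and positive weights, so rounding the sample cannot affect privacy. With probability at least $0.99$, all the standard Gaussian vectors used to draw the $w_j$ have squared norm at most $100dM$. In that event every $|\log m_j|$ is polynomially bounded. The kernels at the bandwidths $\eta R/4$, and their first two derivatives, are bounded by $2^{\mathrm{poly}}$.

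Rounding the points and weights to polynomially many bits therefore moves each $w_j$ by at most $r_0$, and changes each norm in (C4) by at most $\tau/4$. Such a sample can be generated from polynomially many random bits, with additional failure probability $0.01$. Keep the values $P,a,b$ that Proposition 1 assigns to the unrounded sample, and call this point the *witness*.

*The linear constraints.* Return FAIL if $\mathcal Q$ is empty. Otherwise compute by LP the least entry $\alpha$ of any matrix in $\mathcal Q$. It is positive and has polynomial bit length.

In (C1) and (C2), replace each additive bound $r$ by a rational in $[(1-\eta)r,r]$. Replace each factor $e^r$ by a rational in $[\min\{1/\alpha,e^{(1-\eta)r}\},e^r]$ of polynomial bit length. These changes only strengthen the constraints. The witness still satisfies them, because $z^*$ has budget $1-\eta$ and $P_{iy}/\alpha\ge1$. After adding $\|b_{jy}\|_\infty\le1$, we have a rational polytope containing the witness.

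*The nonlinear constraints.* Let $\varphi$ be the maximum, over (C3) and (C4), of the left side minus the right side. It is convex and $2^{\mathrm{poly}}$-Lipschitz, and it is at most $-\tau/2$ at the witness. It can be evaluated in time polynomial in the number of bits requested, since the squared norms in (C4) are quadratic forms whose coefficients are Gaussian integrals in closed form.

The ellipsoid method [23], run in the affine hull of the polytope, finds a point of the polytope within $\tau/8$ of the minimum of $\varphi$. A nearly feasible point is made exactly feasible by a small move toward a relative interior point. We accept only if an evaluation of $\varphi$ to accuracy $\tau/16$ certifies $\varphi\le0$. Every accepted point is thus exactly feasible, and a point is accepted whenever the witness exists. The total failure probability, including Step ①, is below $1/2$.

*Evaluation.* The quadratic program of Lemma 1 can be solved exactly in polynomial time [24]. The remaining operations are the finite formulas in (6) and Proposition 3. The denominators $W$ and $Z$ are at least $0.9$, and $\min\{\alpha,13\delta/\eta\}\le F_y\le2$. Exponential terms larger than 2 in the inner minimum need not be evaluated. Additive approximations with polynomially many bits therefore give $\ln z_y(x)$ to the required precision. This proves Theorem 1(c). ∎
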